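# A Slepian-Wolf Proof of the Achievable Rate Region for Dispersive Information Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the lossless transmission of correlated, finite-alphabet memoryless sources over a network in which each source may address a separate packet to every subset of the sinks. Viswanatha, Akyol and Rose established an achievable rate region for this setting, known as dispersive information routing. Their proof uses layered codebooks, a second-moment covering argument and a new Markov lemma. We give a short proof of the same theorem, for any number of sources and sinks and with no added assumption. Its only random coding ingredient is the Slepian-Wolf theorem. Each encoder runs a Slepian-Wolf decoder on a short public list of bin indices and selects one output by rejection sampling. No covering lemma or Markov lemma is needed.

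## I. Introduction

When correlated sources are requested by several sinks, different sinks generally need different parts of what a source node knows. Dispersive information routing (DIR) [1], [2] exploits this by letting each source node send one packet to each nonempty subset of the sinks. The node may also help sinks that do not request its source. The main result of [1], its Theorem 1, is an inner bound on the packet rates that allow lossless reconstruction of finite-alphabet memoryless sources.

The proof in [1] has three substantial parts:

- A second-moment calculation shows that each encoder finds jointly typical codewords in a hierarchy of conditional codebooks.
- A chain of three lemmas, ending in a "conditional Markov lemma for mutual covering", shows that the choices of different encoders are jointly typical. It is written out for two encoders and two layers, and the general case is left to induction.
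- A packing analysis over the hierarchy controls the decoders.

This paper derives the whole theorem from the Slepian-Wolf theorem. A change of variables removes the hierarchy. After it, we may assume that the covering constraints of each encoder are tight in total, and they then become Slepian-Wolf constraints with the encoder's source as side information. A single binning therefore serves the encoders and the sinks alike. What remains is to make an encoder's output follow the intended distribution, which takes rejection sampling and a geometric series. We treat only this achievability theorem, and not the converses for special cases in [1].

Section II places the argument among earlier techniques, and Section III explains it on two small networks. Section IV states and proves the general theorem. Appendix A proves the form of the Slepian-Wolf theorem that we use, so the paper is self-contained.

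## II. Prior Work

Lossless distributed compression goes back to Slepian and Wolf [3], and its proof by random binning to Cover [4]. The scheme of [1] combines multiple-description codebooks [5], [6] with the decoding of Han and Kobayashi [7], and strengthens the Markov lemmas of [7], [8]. Covering and packing for general layered codebooks were later treated in [9], [10]. Likelihood encoders [11], [12] and Poisson matching [13] replace typicality arguments by likelihood-ratio calculations. We know of no proof written for the DIR theorem other than that of its authors.

The closest work is the random binning framework of Yassaee, Aref and Gohari [14], together with that of Muramatsu and Miyake [15] and Muramatsu [16]. From these we take the device of giving each auxiliary sequence two bin indices and transmitting only one. Binning nested variables in place of superposition coding comes from [14]. Our intermediate conditions (8) and (9) are the memoryless form of those in [16, Definition 4], so their achievability is known and only its derivation here is new. In [14], the untransmitted index is disposed of by a second binning theorem, which says that bin indices are nearly uniform and nearly independent of the source. We need no such theorem.

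The other ingredients also have precedents. Decoders are used as lossy encoders in [15], [17]. Sending the position of an accepted sample in a shared list is the channel simulation method of Harsha, Jain, McAllester and Radhakrishnan [18]. Radhakrishnan, Sen and Warsi [19] use rejection sampling for mutual covering, together with a separate covering lemma for a codeword array. The tight-set argument below is a standard fact about polymatroids [20].

Our contribution consists of two steps. The first reduces the full DIR region to (8) and (9). The second achieves these conditions from the Slepian-Wolf theorem and a list of arbitrarily small rate.

## III. Covering by Slepian-Wolf Decoding - Simple Networks

### A. Basic Notation

All alphabets are finite and logarithms are to base 2. For an index set $\mathcal B$, we write $V_{\mathcal B}=(V_a)_{a\in\mathcal B}$ for a tuple of variables and $r(\mathcal B)=\sum_{a\in\mathcal B}r_a$ for a sum of rates. Set difference is written $\mathcal B-\mathcal B'$. Bold letters denote sequences of length $n$, and $P$ applied to sequences is the iid law. The two examples below are motivation only and are not used in the proof.

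### B. Illustrative example - A single packet

A helper observes $\mathbf x$ and must convey to a sink a description $\mathbf v$ that behaves like the output of a test channel $P(v|x)$. Give every sequence $\mathbf v$ two random bin indices: $f$, at a rate just above $H(V|X)$, and $m$, at rate $I(X;V)$. By the Slepian-Wolf theorem, with high probability $\mathbf v$ can be decoded from $(f,m)$, and also from $(f,\mathbf x)$.

The helper sends $m$ but cannot afford to send $f$. Instead it reads candidate values of $f$ from a public random list and decodes each of them against $\mathbf x$. The number of index values barely exceeds, in exponent, the number of likely sequences given $\mathbf x$. A usable candidate therefore appears early, and naming its position costs an arbitrarily small rate.

### C. A helper with two sinks

Now suppose the helper must convey $V_1$ to one sink and $V_2$ to another, in private packets of rates $R_1$ and $R_2$. Give the untransmitted indices rates $(s_1,s_2)$ in the Slepian-Wolf region of $(V_1,V_2)$ with side information $X$, with $s_1+s_2=H(V_1,V_2|X)$. The helper can then decode both descriptions from one list entry, and sink $k$ needs $s_k+R_k\ge H(V_k)$. Adding these two constraints gives

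$$
R_1+R_2\ \ge\ I(X;V_1,V_2)+I(V_1;V_2). \tag{1}
$$

This is the familiar mutual covering constraint [5], here obtained from a Slepian-Wolf sum rate. A common layer will be handled by including its variable in both $V_1$ and $V_2$.

## IV. Covering by Slepian-Wolf Decoding - General Setup

### A. Packets and codes

Let $\Sigma=\{1,\dots,N\}$ index the source nodes and $\Pi=\{1,\dots,M\}$ the sinks. Node $E_i$ observes the $i$th component of $n$ iid copies of $X_\Sigma$. Sink $S_k$ requests the sources in $\Sigma_k\subseteq\Sigma$, and we put $\Pi_i=\{k:i\in\Sigma_k\}$.

A *packet* is a pair $a=(i,\mathcal K)$ with $\emptyset\ne\mathcal K\subseteq\Pi$. It travels from $E_i$ to every sink in $\mathcal K$. We call it *direct* if $\mathcal K\subseteq\Pi_i$, that is, if all its recipients request $X_i$. Let $\mathcal A_i$ be the set of packets sent by $E_i$, and $\mathcal A^k$ the set received by $S_k$.

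For a set $\mathcal B$ of packets, define

$$
{\uparrow}\mathcal B=\{(i,\mathcal L):\ \mathcal K\subseteq\mathcal L\subseteq\Pi\text{ for some }(i,\mathcal K)\in\mathcal B\},
$$

and write ${\uparrow}a$ for ${\uparrow}\{a\}$. A set $\mathcal Q$ is an *up-set* if ${\uparrow}\mathcal Q=\mathcal Q$. The sets $\emptyset$, $\mathcal A_i$ and $\mathcal A^k$ are up-sets.

In a code, $E_i$ maps $\mathbf x_i$ to one of $L_a$ values for each $a\in\mathcal A_i$, and $S_k$ estimates $\mathbf x_{\Sigma_k}$ from the packets in $\mathcal A^k$. A tuple $(R_a)$ is *achievable* if, for all $\eta,\epsilon>0$ and all large $n$, there is a code with $\frac1n\log L_a\le R_a+\eta$ for every $a$ in which the probability that any sink errs is below $\epsilon$. (The rate inequality is misprinted in the reverse direction in [1].)

### B. The achievable rate region

Let $(U_a)$ be auxiliary variables, one for each packet, jointly distributed with $X_\Sigma$ so that

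$$
P(x_\Sigma,u_{\mathcal A^k})=P(x_\Sigma)\prod_{i\in\Sigma}P(u_{\mathcal A_i\cap\mathcal A^k}\,|\,x_i)\qquad\text{for every }k\in\Pi. \tag{2}
$$

Put $h_a=H(U_a\,|\,U_{{\uparrow}a-\{a\}})$ and define

$$
\begin{aligned}
\alpha(i,\mathcal Q)&=h(\mathcal Q)-H(U_{\mathcal Q}|X_i),\\
\beta(k,\mathcal Q)&=H(U_{\mathcal A^k-\mathcal Q}|U_{\mathcal Q})-h(\mathcal A^k-\mathcal Q),\\
\gamma_k(\Gamma)&=H(X_\Gamma|X_{\Sigma_k-\Gamma},U_{\mathcal A^k}).
\end{aligned}
$$

**Theorem 1** (Viswanatha, Akyol and Rose [1])**.** *Let $(U_a)$ be finite-alphabet variables satisfying (2). Let $R'_a,R''_a,\tilde R_a$ be nonnegative rates, with $\tilde R_a=0$ unless $a$ is direct. Suppose that, for every $i\in\Sigma$ and $k\in\Pi$,*

$$
R'(\mathcal Q)\ge\alpha(i,\mathcal Q)\qquad\text{for all up-sets }\mathcal Q\subseteq\mathcal A_i, \tag{3}
$$

$$
R''(\mathcal A^k-\mathcal Q)\ge R'(\mathcal A^k-\mathcal Q)+\beta(k,\mathcal Q)\qquad\text{for all up-sets }\mathcal Q\subsetneq\mathcal A^k, \tag{4}
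$$

$$
\sum_{j\in\Gamma}\tilde R(\mathcal A_j\cap\mathcal A^k)\ge\gamma_k(\Gamma)\qquad\text{for all nonempty }\Gamma\subseteq\Sigma_k. \tag{5}
$$

*Then every tuple with $R_a\ge R''_a+\tilde R_a$ for all $a$ is achievable. So is every point of $\mathcal R_{DIR}$, the convex closure of these tuples over all such $(U_a)$.*

*Remark 1.* Only the notation differs from [1]. The up-sets in (3) are the families called $\mathcal Q^*$ there. An up-set in (4) is $\bigcup_i\{i\}\times\mathcal Q_i$ for a tuple $(\mathcal Q_1,\dots,\mathcal Q_N)$ of such families. The direct packets are those that carry a "power binning" index in [1].

*Remark 2.* Conditions (4) and (5) hold trivially in the excluded cases $\mathcal Q=\mathcal A^k$ and $\Gamma=\emptyset$, so we use them without these exclusions.

**Proof.** The achievable tuples form a closed set by definition and a convex set by time sharing. It therefore suffices to prove the first assertion.

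We may assume that the joint law is $P(x_\Sigma)\prod_iP(u_{\mathcal A_i}|x_i)$. Passing to this law preserves the distribution of each $(X_i,U_{\mathcal A_i})$ and, by (2), that of each $(X_\Sigma,U_{\mathcal A^k})$. Conditions (3)–(5) depend on nothing else.

*1) Stage 1: Removing the layers.* Fix an integer $c\ge\max_aR'_a$. Let $Z_a=(U_a,W_a)$, where the $W_a$ are independent uniform $c$-bit strings, independent of everything else. Put

$$
s_a=c+h_a-R'_a\ \ge 0.
$$

Each $W_a$ contributes exactly $c$ bits of entropy, so (3) and (4) become

$$
s(\mathcal Q)\le H(Z_{\mathcal Q}|X_i)\qquad\text{for up-sets }\mathcal Q\subseteq\mathcal A_i, \tag{6}
$$

$$
(s+R'')(\mathcal A^k-\mathcal Q)\ge H(Z_{\mathcal A^k}|Z_{\mathcal Q})\qquad\text{for up-sets }\mathcal Q\subseteq\mathcal A^k. \tag{7}
$$

For $a=(i,\mathcal K)$, define

$$
V_a=\begin{cases}(Z_{{\uparrow}a},X_i)&\text{if $a$ is direct,}\\ Z_{{\uparrow}a}&\text{otherwise.}\end{cases}
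$$

The joint law of the sources and the $V_a$ is $P(x_\Sigma)\prod_iP(v_{\mathcal A_i}|x_i)$. We claim that

$$
s(\mathcal B)\le H(V_{\mathcal B}|X_i)\qquad\text{for all }\mathcal B\subseteq\mathcal A_i, \tag{8}
$$

$$
(s+R)(\mathcal D)\ge H(V_{\mathcal D}|V_{\mathcal A^k-\mathcal D})\qquad\text{for all }\mathcal D\subseteq\mathcal A^k. \tag{9}
$$

For (8), nonnegativity of $s$ and (6) give $s(\mathcal B)\le s({\uparrow}\mathcal B)\le H(Z_{{\uparrow}\mathcal B}|X_i)=H(V_{\mathcal B}|X_i)$.

For (9), let $\mathcal Q={\uparrow}(\mathcal A^k-\mathcal D)$, so that $\mathcal Q\subseteq\mathcal A^k$ and $\mathcal A^k-\mathcal Q\subseteq\mathcal D$. Let $\Gamma$ consist of those $i\in\Sigma_k$ for which every direct packet of $\mathcal A_i\cap\mathcal A^k$ lies in $\mathcal D$. Then $V_{\mathcal A^k-\mathcal D}$ determines $Z_{\mathcal Q}$ and $X_{\Sigma_k-\Gamma}$. Also, $V_{\mathcal D}$ is a function of $(Z_{\mathcal A^k},X_{\Sigma_k})$, because a direct packet reaches $S_k$ only from a source in $\Sigma_k$. By the chain rule, (7), (5) and nonnegativity of the rates,

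$$
\begin{aligned}
H(V_{\mathcal D}|V_{\mathcal A^k-\mathcal D})
&\le H(Z_{\mathcal A^k}|Z_{\mathcal Q})+\gamma_k(\Gamma)\\
&\le (s+R'')(\mathcal D)+\tilde R(\mathcal D)\ \le\ (s+R)(\mathcal D).
\end{aligned}
$$

*2) Stage 2: One binning for encoders and sinks.* Call $\mathcal B\subseteq\mathcal A_i$ *tight* if equality holds in (8). Increase the $s_a$ one at a time, each as far as (8) allows. This preserves (9) and leaves every packet in a tight set. Write $\rho(\mathcal B)=H(V_{\mathcal B}|X_i)$. If $\mathcal B$ and $\mathcal B'$ are tight, then (8) and submodularity of entropy give

$$
s(\mathcal B\cup\mathcal B')\ge\rho(\mathcal B)+\rho(\mathcal B')-\rho(\mathcal B\cap\mathcal B')\ge\rho(\mathcal B\cup\mathcal B'),
$$

so their union is tight. Hence

$$
s(\mathcal A_i)=H(V_{\mathcal A_i}|X_i). \tag{10}
$$

Subtracting (8) for $\mathcal B=\mathcal A_i-\mathcal D$ from (10) yields

$$
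s(\mathcal D)\ge H(V_{\mathcal D}|V_{\mathcal A_i-\mathcal D},X_i)\qquad\text{for all }\mathcal D\subseteq\mathcal A_i. \tag{11}
$$

Both (9) and (11) are Slepian-Wolf conditions.

Fix $\eta>0$, and put $\delta=\eta/2^{M+1}$ and $\lambda=2^{n\eta/2}$. Assign to each sequence $\mathbf v_a$ an index $f_a(\mathbf v_a)$ out of $\lceil2^{n(s_a+\delta)}\rceil$ values and an index $m_a(\mathbf v_a)$ out of $\lceil2^{nR_a}\rceil$ values, all uniformly and independently. Write $f(\mathbf v_{\mathcal B})$ and $m(\mathbf v_{\mathcal B})$ for the tuples of these indices over $a\in\mathcal B$. Let $\mathcal F_i$ be the set of all index tuples over $\mathcal A_i$ from which $f(\mathbf v_{\mathcal A_i})$ is drawn.

By (11), (9) and the Slepian-Wolf theorem (Lemma 1 in Appendix A), there are decoders $\phi_i$ and $\psi_k$ for which the first two of the following statements hold, for all $i$ and $k$, with probability tending to one under the iid law:

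- (G1) $\phi_i\big(f(\mathbf v_{\mathcal A_i}),\mathbf x_i\big)=\mathbf v_{\mathcal A_i}$;
- (G2) $\psi_k\big(f(\mathbf v_{\mathcal A^k}),m(\mathbf v_{\mathcal A^k})\big)=\mathbf v_{\mathcal A^k}$;
- (G3) $|\mathcal F_i|\,P(\mathbf v_{\mathcal A_i}|\mathbf x_i)\le\lambda$.

So does the third. Indeed, by (10) and the law of large numbers, $\frac1n\log\big(|\mathcal F_i|P(\mathbf v_{\mathcal A_i}|\mathbf x_i)\big)$ converges in probability to $(2^M-1)\delta<\eta/2$.

Let $\mathcal G$ be the set of pairs $(\mathbf x,\mathbf v)$ of positive probability that satisfy (G1)–(G3) for all $i$ and $k$. For each $n$, fix one realization of the binning so that $P(\mathcal G)\to1$.

*3) Stage 3: Rejection sampling.* Let $\ell=\lceil n\lambda\rceil$. For each $i$, independently, draw a public list $F_i(1),\dots,F_i(\ell)$ of iid uniform elements of $\mathcal F_i$.

*Encoding:* In trial $j=1,\dots,\ell$, node $E_i$ computes $\mathbf w=\phi_i(F_i(j),\mathbf x_i)$. If $f(\mathbf w)\ne F_i(j)$, it rejects $\mathbf w$. Otherwise it accepts $\mathbf w$ with probability

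$$
\min\{1,\ |\mathcal F_i|\,P(\mathbf w|\mathbf x_i)/\lambda\},
$$

using a fresh private coin. It selects the first accepted $\mathbf w$, sends $m_a(\mathbf w_a)$ in each packet $a\in\mathcal A_i$, and appends the trial number $j$ to packet $(i,\Pi)$. If no trial succeeds, it sends default values. Since $\frac1n\log\ell\to\eta/2$, every packet has rate at most $R_a+\eta$ for large $n$.

*Decoding:* Sink $S_k$ receives all the trial numbers and looks up the $f$-indices in the lists. It applies $\psi_k$ to the $f$- and $m$-indices of the packets in $\mathcal A^k$. For each $i\in\Sigma_k$ the packet $(i,\{k\})$ is direct, so the sink reads $\mathbf x_i$ off the decoded sequence $\mathbf v_{(i,\{k\})}$. If the sources emit $\mathbf x$ and the encoders select $\mathbf v$ with $(\mathbf x,\mathbf v)\in\mathcal G$, then every sink is correct by (G2).

*Probability of error:* Fix $(\mathbf x,\mathbf v)\in\mathcal G$ and condition on the sources emitting $\mathbf x$. The trials of $E_i$ are then iid. A trial can accept a given $\mathbf w$ only if its list entry equals $f(\mathbf w)$, which has probability $1/|\mathcal F_i|$. It therefore accepts $\mathbf w$ with probability at most $P(\mathbf w|\mathbf x_i)/\lambda$. Summing over $\mathbf w$, a trial succeeds with probability at most $1/\lambda$.

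By (G1) and (G3), a trial accepts $\mathbf v_{\mathcal A_i}$ with probability exactly $P(\mathbf v_{\mathcal A_i}|\mathbf x_i)/\lambda$. Consequently,

$$
\Pr(E_i\text{ selects }\mathbf v_{\mathcal A_i}\mid\mathbf x)
\ \ge\ \sum_{j=0}^{\ell-1}\Big(1-\frac1\lambda\Big)^{j}\,\frac{P(\mathbf v_{\mathcal A_i}|\mathbf x_i)}{\lambda}
\ \ge\ (1-e^{-n})\,P(\mathbf v_{\mathcal A_i}|\mathbf x_i). \tag{12}
$$

Given $\mathbf x$, the encoders act independently. Multiplying (12) over $i$ and summing over $\mathcal G$ gives

$$
\Pr(\text{all sinks are correct})\ \ge\ (1-e^{-n})^N\sum_{(\mathbf x,\mathbf v)\in\mathcal G}P(\mathbf x)\prod_iP(\mathbf v_{\mathcal A_i}|\mathbf x_i)\ =\ (1-e^{-n})^NP(\mathcal G), \tag{13}
$$

which tends to one.

Finally, realize the coins by uniform variables on $[0,1]$, one per trial. These and the lists are independent of the sources, so some fixed realization of them does at least as well as the average. That realization is a deterministic code with rates at most $R_a+\eta$ and vanishing error probability. $\blacksquare$

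*Remark 3.* **Why no Markov lemma is needed.** Inequality (12) controls the distribution of an encoder's selection, and not merely its typicality. Bounds of this kind multiply across any number of encoders. Moreover, the bins are fixed before the lists are drawn, so the sinks only ever have to be analyzed under the iid law.

## V. Conclusion

The achievable rate region for dispersive information routing of finite-alphabet memoryless sources follows from the Slepian-Wolf theorem and rejection sampling. Nesting the auxiliary variables and padding them with independent bits removes the layered codebooks. Tightening the covering constraints lets each encoder act as a Slepian-Wolf decoder. The resulting proof is the same for every number of sources and sinks.

## Appendix A: The Slepian-Wolf Theorem by Random Binning

Stage 2 applies the following lemma in two ways. At node $E_i$, it is used with $\mathcal I=\mathcal A_i$, $Y=X_i$, labels $f_a$ and $r_a=s_a+\delta$. At sink $S_k$, it is used with $\mathcal I=\mathcal A^k$, constant $Y$, labels $(f_a,m_a)$ and $r_a=s_a+\delta+R_a$.

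**Lemma 1** ([3], [4])**.** *Let $\mathcal I$ be a finite set and let $(Y,V_{\mathcal I})$ have finite alphabets. Suppose that $r(\mathcal D)>H(V_{\mathcal D}|V_{\mathcal I-\mathcal D},Y)$ for every nonempty $\mathcal D\subseteq\mathcal I$. For each $a\in\mathcal I$, give every sequence $\mathbf v_a$ a uniform label from a set of at least $2^{nr_a}$ values, all labels being independent. Then some decoder recovers the iid sequences $\mathbf v_{\mathcal I}$ from their labels and $\mathbf y$, with an error probability whose average over the labelings tends to zero.*

**Proof.** Choose $\epsilon>0$ smaller than every gap in the hypothesis. Let $\mathcal T$ be the set of pairs $(\mathbf y,\mathbf v)$ of positive probability such that

$$
P(\mathbf v_{\mathcal D}|\mathbf v_{\mathcal I-\mathcal D},\mathbf y)\ge2^{-n(r(\mathcal D)-\epsilon)}\qquad\text{for all nonempty }\mathcal D\subseteq\mathcal I.
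$$

By the law of large numbers, $P(\mathcal T)\to1$. The decoder outputs any $\mathbf v'$ that has the observed labels and satisfies $(\mathbf y,\mathbf v')\in\mathcal T$, or a default tuple if there is none.

Fix $(\mathbf y,\mathbf v)\in\mathcal T$. At most $2^{n(r(\mathcal D)-\epsilon)}$ tuples $\mathbf v'$ with $(\mathbf y,\mathbf v')\in\mathcal T$ differ from $\mathbf v$ in exactly the components $\mathcal D$, because their conditional probabilities sum to at most one. Each of them has the same labels as $\mathbf v$ with probability at most $2^{-nr(\mathcal D)}$. The average error probability is therefore at most $1-P(\mathcal T)+2^{|\mathcal I|}2^{-n\epsilon}$, which tends to zero. $\blacksquare$
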